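# On the Worst-Case Complexity of Exclusion Algorithms for Polynomials with Isolated Interior Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allgower, Erdmann, and Georg proved that their exclusion algorithm, with a test of sufficiently high order, keeps a bounded number of intervals per bisection level if every minimal point has a uniform order. We drop this assumption and consider all polynomials of degree at most $d$ in $n$ variables that have finitely many minimal points, all interior. For lower bounds accurate to first order, the worst case keeps about $2^{(n-\kappa_d(n))\ell}$ of the $2^{n\ell}$ intervals on level $\ell$. We prove that the saving $\kappa_d(n)$ has exact order $\log^* n$ for $d=6$, exact order $\log^{**}n$ for $d=12$, and in general the order of the $k$th inverse Ackermann function for $d=3\cdot2^k$, $k\ge1$. For the degrees in between, we determine it up to iterated logarithms. The main tool is a Łojasiewicz inequality that holds outside a set of small volume with an exponent independent of $n$.

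## 1. INTRODUCTION

An exclusion algorithm minimizes a function over a box by bisecting repeatedly and discarding the pieces that cannot contain a minimal point. Its cost is governed by the number of surviving pieces. The present paper asks how large this number can be for a polynomial with isolated minima.

We follow the notation of [1]. An *interval* $\sigma\subset\mathbb R^n$ is a box with midpoint $m_\sigma$ and radius vector $r_\sigma$, and $\|\cdot\|$ is the max norm. For each subinterval $\sigma$ of an initial interval $\Lambda$, a *lower bound* $E_f(\sigma)\le\min_\sigma f$ is given.

**ALGORITHM 1** ([1, Algorithm 4]). Start with the list $\{\Lambda\}$ and $M=f(m_\Lambda)$. On each level $\ell=1,2,\dots$, do the following for each of the $n$ axes in turn.

1. Bisect all listed intervals along this axis.
2. For each resulting $\sigma$, drop it if $E_f(\sigma)>M$, and otherwise set $M\leftarrow\min(M,f(m_\sigma))$.

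The list at the end of level $\ell$ is called $\Gamma_\ell$.

Building on [8], the paper [1] constructs lower bounds of any order $q$ from Taylor's formula and dominant functions. A minimal point $\xi$ has *uniform order* $p$ if the derivatives of orders $1,\dots,p$ vanish there and $f(x)-f(\xi)\ge c\|x-\xi\|^{p+1}$ nearby, with $c>0$.

**THEOREM 2** ([1, Theorem 25]). *If the estimate of order $q$ is used and every minimal point has a uniform order $p<q$, then $\#\Gamma_\ell$ is bounded.*

Related counts appear in work on the cluster problem [7, 17]. Other isolated minima are left open in [1, Remark 26]. They matter in particular for polynomials, where [1, Section 6] proposes the algorithm as a black box.

We call lower bounds *first order* if $\min_\sigma f-E_f(\sigma)=O(\|r_\sigma\|)$. This includes the estimates (20), (28), and (32) of [1], as well as the exact minimum. Fix any rule that provides first order lower bounds for polynomials.

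**DEFINITION 3.** The *saving* $\kappa_d(n)$ is the supremum of all $\kappa$ such that
$$\#\Gamma_\ell=O\big(2^{(n-\kappa)\ell}\big)\qquad(\ell\to\infty)$$
for every interval $\Lambda\subset\mathbb R^n$ and every polynomial $f$ of degree at most $d$ that has finitely many minimal points on $\Lambda$, all in the interior. The implied constant may depend on $f$ and $\Lambda$.

The conclusion of Theorem 2 corresponds to a saving of $n$, and exhaustive search to a saving of $0$. Write $\varphi^{(t)}$ for the $t$-fold iterate of $\varphi$, and put
$$A_0(t)=2^t,\qquad A_{k+1}(t)=A_k^{(t)}(1),\qquad \alpha_k(n)=\min\{t\in\mathbb Z_+:A_k(t)\ge n\}.$$
Thus $\alpha_0=\lceil\log_2\rceil$, $\alpha_1=\log^*$, $\alpha_2=\log^{**}$, and so on.

**THEOREM 4.** *Let $k\ge1$ and $3\cdot2^k\le d<3\cdot2^{k+1}$. There are positive constants $c,C,s$, depending only on $d$, such that for all sufficiently large $n$*
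$$\log^{(s)}\alpha_k(n)\le\kappa_d(n)\le C\alpha_k(n),$$
*and*
$$c\,\alpha_k(n)\le\kappa_d(n)\le C\alpha_k(n)\qquad\text{if } d=3\cdot2^k.$$
*Moreover, for any $d\ge2$ and $k\ge1$, we have $\kappa_d(n)=O(\alpha_k(n))$ if and only if $d\ge3\cdot2^k$.*

The hard examples are explicit sums of squares with a single real zero. They remain hard for exact lower bounds. For the estimates of [1], they remain hard even if the minimal value is supplied in advance.

We know of no published lower bound for $\kappa_d(n)$, $d\ge6$, that grows with $n$. General sublevel set estimates [6] give $\kappa_d(n)\ge1/d$. Effective Łojasiewicz inequalities [3, 12] give less for large $n$, since their exponents are necessarily exponential in $n$.

Our proof of the lower bounds is a regularization argument in the tradition of Schmidt [16]; see also [2]. The closest relatives are Kane's approximate decomposition of real polynomials [10] and the regularization of ideals by Lampert and Ziegler [13]. In the usual procedure, each additional degree costs one level of the Ackermann hierarchy. Here a level is lost only when the degree doubles, and the examples show that this loss is necessary.

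## 2. INTERVAL COUNTS AND SUBLEVEL SETS

We write $Z(f)$ for the real zero set of $f$. Constants in $O(\cdot)$, and small positive constants $c$, may depend on all fixed data, including $n$, unless stated otherwise. We use $A_k\le A_{k+1}$, $A_k(t+1)\ge2A_k(t)$, and
$$A_k^{(t)}(K)\le A_{k+1}(t+K),\qquad \alpha_{k+1}(n)=1+\alpha_{k+1}(\alpha_k(n))\quad(n\ge2).\tag{5}$$
All of these follow directly from the definitions.

**LEMMA 6.** *Let $f$ be a polynomial and $f^*=\min_\Lambda f$. For first order lower bounds there is a constant $C$ with*
$$\#\Gamma_\ell\le C2^{n\ell}\operatorname{vol}\{x\in\Lambda:f(x)-f^*\le C2^{-\ell}\}.$$

*Proof.* An interval containing a minimal point is never dropped, so $M\le f^*+O(2^{-\ell})$ during level $\ell$. Hence $f\le f^*+O(2^{-\ell})$ on each $\sigma\in\Gamma_\ell$. Now compare volumes. ∎

**LEMMA 7.** *Let $F\ge0$ be a polynomial on $\mathbb R^{n-1}$ with $Z(F)=\{0\}$. Let $f(t,x)=t^2+F(x)$ and $\Lambda=[-1,2]^n$. For arbitrary lower bounds,*
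$$\#\Gamma_\ell\ge(2^\ell/3)^{n-1}\operatorname{vol}\{x\in[-1,1]^{n-1}:F(x)\le4^{-\ell-1}\}.$$
*For the estimates of [1], of any order, this also holds if $M=0$ from the start.*

*Proof.* Let $F(x)\le4^{-\ell-1}$. It suffices to show that no interval $\sigma\ni(0,x)$ is dropped up to level $\ell$. On these levels, the first coordinate of every midpoint is a nonzero integer multiple of $2^{-\ell-1}$. Hence $M\ge4^{-\ell-1}\ge E_f(\sigma)$.

For the second claim, write $m_\sigma=(m_0,m')$ and let $r\ge|m_0|$ be the first entry of $r_\sigma$. By the proof of [1, Theorem 17], the estimates have the form $f(m_\sigma)-\sum_{\beta\ne0}e_\beta$. Here $e_\beta$ bounds the modulus of the term with multi-index $\beta$ in Taylor's formula with remainder, at every point of $\sigma$.

Take the point $(m_0\pm r,x)$, with the sign of $m_0$. The terms that involve the first variable sum to $2|m_0|r+r^2$, and the others sum to $F(x)-F(m')$. Therefore
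$$E_f(\sigma)\le F(x)+m_0^2-2|m_0|r-r^2\le F(x)-r^2<0.\qquad∎$$

## 3. CONSTRUCTION OF FLAT MINIMA

We need sublevel sets of large volume. For the induction we also record how far they extend.

**DEFINITION 8.** A polynomial $F\ge0$ on $\mathbb R^n$ has *type* $(\lambda,L)$ if $Z(F)=\{0\}$ and, for some coordinate $x_*$, some $c>0$, and all small $\varepsilon>0$,
$$\operatorname{vol}\{x\in[-1,1]^n:F(x)\le\varepsilon,\ x_*\ge c\varepsilon^{1/L}\}\ge c\varepsilon^\lambda.$$

One may always increase $\lambda$ and decrease $L$. It suffices to verify the definition with $F=O(\varepsilon)$ in place of $F\le\varepsilon$.

**EXAMPLE 9.**

1. The polynomial $\sum_{i\le m}z_i^2$ has type $(m/2,2)$.

2. The repeated squaring polynomial $\sum_{i<m}(z_{i+1}-z_i^2)^2+z_m^2$, see [12], has type $(m/2,2^m)$. To see this, put $\tau=\varepsilon^{1/2^m}$ and take $z_1\in[\tau/2,\tau]$ and $|z_{i+1}-z_i^2|\le\varepsilon^{1/2}$. Then $z_i=O(\tau^{2^{i-1}})$, so the polynomial is $O(\varepsilon)$.

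3. The polynomial in $m+m^2$ variables
$$G_m=\sum_{i,j\le m}(y_{ij}-z_iz_j)^2+\sum_{i<m}(z_{i+1}-y_{ii})^2+z_m^2$$
has type $(m^2,2^m)$: take $z$ as in item 2 and $|y_{ij}-z_iz_j|\le\varepsilon^{1/2}$. Its advantage is that $G_m=P+(\sum z_i^2)^2$ with $P$ *cubic*. A similar passage from quartics to cubics on spheres occurs in [15].

The following rules combine such examples.

**LEMMA 10.** *Let $F(x)$ have type $(\lambda,L)$ and let $G(z)$, in other variables, have type $(\mu,L')$. Let $v,w$ be new scalar variables.*

1. *$F+(x_*-G-w^2)^2$ has type $(\lambda+\mu/L+\frac12,\ LL')$.*
2. *If $G=P+Q^2$ with $Q(0)=0$, then $F+(v-Q)^2+(x_*-P-v^2-w^2)^2$ has type $(\lambda+\mu/L+1,\ LL')$.*

*Proof.* At a zero we have $x=0$, and in case 2 also $v=Q(z)$. Then $G(z)+w^2=0$, so all variables vanish.

Choose $x$ with $F(x)\le\varepsilon$ and $x_*\ge\tau:=c\varepsilon^{1/L}$. Choose $z$ with $G(z)\le\tau$ and $z_*\ge c\tau^{1/L'}$. These pairs fill a volume of at least a constant times $\varepsilon^{\lambda+\mu/L}$, and they satisfy $0\le x_*-G(z)\le1$.

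Choose $w\in[0,1]$ within $\varepsilon^{1/2}$ of $(x_*-G(z))^{1/2}$. In case 2, also choose $v$ within $\varepsilon^{1/2}$ of $Q(z)$; then $|v|\le1$ for small $\varepsilon$, because $z\to0$. The new polynomial is $O(\varepsilon)$ at all these points, and $z_*$ serves as its distinguished coordinate. ∎

**THEOREM 11.** *For each $k\ge1$ there is a constant $C_k$ such that, for every $n\ge2$, some sum of squares on $\mathbb R^n$ of degree at most $3\cdot2^k$ has type $(C_k\alpha_k(n),n)$.*

*Proof.* We construct polynomials of type $(\lambda_k(n),n)$ by induction on $k$ and then on $n$. For $n$ below a sufficiently large constant $n_0(k)$, use Example 9.2.

Let $k=1$ and $m=\alpha_0(n)$. Apply Lemma 10.2 to the polynomial already constructed in $m^2$ variables and to $G_m$. The result has degree at most 6, has $2m^2+m+2$ variables, and has type $(\lambda_1(m^2)+2,n)$. One application of Lemma 10.1 with Example 9.1 brings the number of variables to exactly $n$. Thus
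$$\lambda_1(n)\le\lambda_1(\alpha_0(n)^2)+3.$$

Let $k\ge2$ and $m=\lceil C_{k-1}\alpha_{k-1}(n)\rceil$, so that $2\le m\le n/2-1$. Let $F$ be the polynomial for $k$ in $m$ variables. Let $G$ be the polynomial for $k-1$ in $n-m-1$ variables, which has type $(m,n/2)$. Lemma 10.1 gives a polynomial of degree at most $3\cdot2^k$, with
$$\lambda_k(n)\le\lambda_k(m)+\tfrac32.$$

In both cases $\lambda_k(n)\le\lambda_k(\varphi(n))+3$, where $\varphi(n)<n$ and $\varphi(\varphi(n))\le\alpha_{k-1}(n)$ for $n\ge n_0(k)$. By (5), two steps of the recursion lower $\alpha_k$ by at least one. Hence it ends after $O(\alpha_k(n))$ steps. ∎

## 4. ERROR BOUNDS AND VOLUME ESTIMATES

We now prepare the converse. Fix $d\ge3$. We write $\mathcal E(K)$ for any quantity bounded by $A_0^{(s)}(K)$, where $s$ depends only on $d$. In particular, *these bounds never depend on $n$*. We use three known results.

* **Quantifier elimination** [4, Theorem 14.16]. A formula over $\mathbb R$ with $v$ variables and polynomials of degree at most $D\ge2$ is equivalent to a quantifier-free formula with degrees at most $D^{2^{O(v)}}$. The implied constant is absolute, and the bound does not depend on the number of polynomials.
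* **The gradient inequality** [14]. For a polynomial $F\ge0$ and a compact set, there is an $a<2$ such that $|\nabla F|_2^2\ge cF^a$ at the points of this set where $F$ is small. Here $|\cdot|_2$ is the Euclidean norm.
* **Rank and singularities** [11, Theorem 1.4]. If $\phi$ is a complex form of degree $j\ge3$ and $\{\nabla\phi=0\}\subset\mathbb C^n$ has codimension $u$, then $\phi$ is a sum of at most $(j-1)u$ products of two forms of positive degree.

The point of the first lemma is that the exponent is polynomial in the number of variables. The deformation and parametrization in its proof are due to Grigoriev and Pasechnik [9].

**LEMMA 12.** *Let $Q:\mathbb R^r\to\mathbb R^m$ have components of degree at most 2, and let $G$ be a polynomial of degree at most $D$. Suppose that $F=G\circ Q$ is nonnegative and has a zero. Then, for some $L\le(2rD)^{\mathcal E(m)}$,*
$$\operatorname{dist}(z,Z(F))=O(F(z)^{1/L})\quad\text{on bounded sets.}$$

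*Proof.* Adjoin $|z|_2^2$ and all $\nabla Q_i\cdot\nabla Q_j$ to $Q$, and again call the number of components $m$. We may assume $Q_1=|z|_2^2$. Now $Y=Q(\mathbb R^r)$ is closed, and both $F$ and $|\nabla F|_2^2$ are polynomials in $Q$ of degree at most $2D$.

Put $Q_i^t=Q_i+t\sum_{a=1}^r a^{i-1}z_a^2$. The Hessian of $\sum\mu_iQ_i^t$ has the form $A(\mu)+tB(\mu)$. For complex $\mu\ne0$, the diagonal matrix $B(\mu)$ has corank less than $m$. Consider the points $(t_0:t)\in\mathbb P^1(\mathbb C)$ for which some $t_0A(\mu)+tB(\mu)$ with $\mu\neq0$ has corank at least $m$. They form an algebraic set that omits $(0:1)$, hence a finite set. So all these Hessians have corank less than $m$ for small $t>0$.

Given $z^0$, let $z^t$ maximize $z_1$ on the compact set $\{z:Q^t(z)=Q^t(z^0)\}$. Then $|z^t|_2=|z^0|_2$, so $Q(z^t)\to Q(z^0)$ as $t\to0$. The multiplier rule gives
$$\mu_0e_1+\sum\mu_i\nabla Q_i^t(z^t)=0,\qquad\mu=(\mu_1,\dots,\mu_m)\ne0.$$
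This is a linear system for $z^t$ of corank less than $m$. By Cramer's rule, $z^t=\Psi(t,\mu_0,\mu,\zeta)$, where $\zeta$ consists of fewer than $m$ coordinates of $z^t$, and $\Psi$ belongs to a finite list of rational maps of degree at most $2r+1$. Hence $Y$ is the closure of the union of the images of the maps $Q\circ\Psi$.

Assume $F\not\equiv0$. Let $B_0$ be a closed Euclidean ball about $0$ that contains a zero of $F$ and the unit neighborhood of the given bounded set. For small $\tau>0$ put
$$\psi(\tau)=\min\{|\nabla F(z)|_2^2:z\in B_0,\ F(z)=\tau\}.$$
Our description of $Y$ defines the graph of $\psi$ by a formula with at most $Cm$ variables and degrees at most $CrD$, where $C$ is absolute. By quantifier elimination, near $\tau=0$ this graph lies on an algebraic curve of degree at most $D'=(2rD)^{\mathcal E(m)}$.

By the gradient inequality and Puiseux expansion, $\psi(\tau)\sim c\tau^a$ with $a<2$. Two terms in the equation of the curve must have the same order in $\tau$, so $a$ is a fraction with denominator at most $D'$. Therefore $a\le2-1/D'$.

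With $L=2D'$, it follows that $|\nabla(F^{1/L})|_2\ge c$ at all points of $B_0$ where $F$ is small and positive. If $F(z)$ is small, the curve of steepest descent from $z$ thus reaches $Z(F)$ within length $O(F(z)^{1/L})$, before it can leave $B_0$. For the other $z$ the claim is trivial. ∎

In the next two lemmas, $3\le j\le d$ and $e=j-1$. The first uses an auxiliary polynomial, as in transcendence theory.

**LEMMA 13.** *For each $u\ge1$ there is a finite set $\mathcal D$ of polynomials on the space of real forms $\phi$ of degree $j$ in $u$ variables, of degrees $\mathcal E(u)$ and vanishing at $0$, with the following properties.*

1. *If $\nabla\phi$ has no zero in $\mathbb C^u\setminus\{0\}$, then $\Delta(\phi)\ne0$ for some $\Delta\in\mathcal D$.*
2. *Let $P=\nabla\phi+(\text{terms of degree}<e)$ range over polynomial maps with bounded coefficients. For $\Delta\in\mathcal D$ and small $\rho>0$,*
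$$|\Delta(\phi)|^u\operatorname{vol}\{y\in[-1,1]^u:\|P(y)\|\le\rho\}=O(\rho^{u/(4e+1)}).$$

*Proof.* Put $N=4e$. For $0\le t\le Nu$, consider the matrix of the map $(a_i)\mapsto\sum a_i\partial_i\phi$ into the forms of degree $t$, with rows indexed by monomials. Choose one minor of each matrix, possibly the empty minor $1$, so that at most $e^u$ rows are omitted in total. Let $\mathcal D$ consist of the products of such choices. Some minor is always nonempty, so $\Delta(0)=0$.

Under the assumption of item 1, the $\partial_i\phi$ form a regular sequence, and the quotient by their ideal has dimension $e^u$. This proves item 1.

For item 2, let $\delta=|\Delta(\phi)|>0$ and let $\mathcal B$ be the set of omitted monomials. By Cramer's rule, a monomial of degree $t\le Nu$ equals $\sum a_i\partial_i\phi$ plus a combination of $\mathcal B$, with coefficients $O(1/\delta)$. Replacing $\partial_i\phi$ by $P_i$ causes an error of degree less than $t$. Apply induction on $t$ to this error and to the $a_i$. This expands the monomial as a combination of products $bP^\beta$, with $b\in\mathcal B$, $|\beta|\le t$, and coefficients $O(\delta^{-t-1})$.

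Fix such expansions for the $(N+1)^u$ monomials with all exponents at most $N$. There are at most $e^u4^u<(N+1)^u$ pairs $(b,\beta)$ with $|\beta|<u$. Hence all these terms cancel in some combination $p$ of the monomials whose largest coefficient has modulus 1. On the set in item 2 we then have $|p|=O(\delta^{-Nu-1}\rho^u)$.

Let $s=1/(N+1)$. A univariate polynomial $p_0$ of degree at most $N$ satisfies $\int_{-1}^1|p_0|^{-s}\le C_N|a|^{-s}$ for each of its coefficients $a$, by factorization and Hölder's inequality. Applying this to one variable at a time gives $\int_{[-1,1]^u}|p|^{-s}=O(1)$. By Markov's inequality, the volume is $O((\delta^{-Nu-1}\rho^u)^s)=O(\delta^{-u}\rho^{us})$. ∎

Let $h_{[j]}$ denote the homogeneous part of degree $j$ of $h$. From now on, a *product* is a product of two real forms of positive degree. The next lemma says that if $\nabla h$ is small on a large set, then $h_{[j]}$ is close to a combination of a few fixed products.

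**LEMMA 14.** *Let $H$ be a space of forms of degree $j$ on $\mathbb R^n$ with $\dim H\le K$, and let $R\ge1$ be an integer. There are a subspace $H^0\subset H$, contained in the span of at most $C_dKR$ products of degree $j$, and an exponent $L=\mathcal E(K+R)$ such that*
$$\operatorname{dist}(h_{[j]},H^0)^L\operatorname{vol}\{x\in\Lambda:\|\nabla h(x)\|\le\rho\}=O(\rho^R).$$
*This holds uniformly for all $h$ of degree at most $j$ with $h_{[j]}$ in a bounded subset of $H$. The lower terms of $h$ are arbitrary, and $C_d$ depends only on $d$.*

*Proof.* Put $u=2^e(4e+1)R$. Let $X\subset H$ be the common zero set of the polynomials $\phi\mapsto\Delta(\phi\circ U)$, for all $\Delta\in\mathcal D$ and all linear maps $U:\mathbb R^u\to\mathbb R^n$. Finitely many pairs $(\Delta,U)$ suffice to define $X$; fix them. Put $H^0=\operatorname{span}X$.

Suppose that $\{\nabla\phi=0\}$ has complex codimension at least $u$. By Bertini's theorem, $\phi\circ U$ satisfies the assumption of Lemma 13.1 for generic $U$, and hence for some real $U$. So $\phi\notin X$. By [11] and by taking real parts, every $\phi\in X$ is therefore a sum of at most $2eu$ products. Choosing a basis of $H^0$ in $X$ proves the first assertion.

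We remove the lower terms of $h$ by Weyl differencing, cf. [5]. Let $\phi=h_{[j]}$, let $T$ be the set in the lemma, and let $\mu=\operatorname{vol}T$. Put
$$T(v_1,\dots,v_i)=\Big\{x:x+\sum_{a\in I}v_a\in T\text{ for all }I\subset\{1,\dots,i\}\Big\},$$
and let $I_i=\int\operatorname{vol}T(v_1,\dots,v_i)\,dv$, with $I_0=\mu$. Only $v_a\in\Lambda-\Lambda$ contribute. By the Cauchy–Schwarz inequality,
$$I_{i+1}=\int(\operatorname{vol}T(v_1,\dots,v_i))^2\,dv\ge cI_i^2.$$
The $e$-fold difference of $\nabla h$ is the constant vector $D_{v_1}\cdots D_{v_e}\nabla\phi$, where $D_v$ is the directional derivative. Hence the set
$$V=\{v\in(\Lambda-\Lambda)^e:\|D_{v_1}\cdots D_{v_e}\nabla\phi\|\le2^e\rho\}$$
has volume at least $c\mu^{2^e}$.

For each of the chosen maps $U$,
$$2^u\operatorname{vol}V=\int\operatorname{vol}\{y\in[-1,1]^u:(v_1+Uy,\dots,v_e+Uy)\in V\}\,dv,$$
and only bounded $v$ contribute. The map
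$$P(y)=\frac1{e!}U^{\mathsf T}D_{v_1+Uy}\cdots D_{v_e+Uy}\nabla\phi$$
has bounded coefficients, has leading part $\nabla(\phi\circ U)$, and is $O(\rho)$ on the set under the integral. Lemma 13 gives
$$|\Delta(\phi\circ U)|^u\mu^{2^e}=O(\rho^{2^eR}).$$
Finally apply Lemma 12 on $H$, with $Q$ the identity, to $\sum\Delta(\phi\circ U)^2$. It gives $\max|\Delta(\phi\circ U)|\ge c\operatorname{dist}(\phi,X)^{L'}$ with $L'=\mathcal E(K+R)$. Since $X\subset H^0$, the lemma follows. ∎

## 5. DEGREE REDUCTION

Throughout this section, $f$ is any polynomial of degree at most $d$, and $\lambda\ge1$ is an integer. We let $\varepsilon$ run through a sequence tending to $0$, and pass to subsequences freely. We are given measurable sets $S=S(\varepsilon)\subset\Lambda$ with
$$|f|\le\varepsilon\ \text{ on }S,\qquad\operatorname{vol}S\ge\varepsilon^\lambda.\tag{15}$$
We say that $S$ is *$L$-close* if, along a subsequence, it contains points at distance $O(\varepsilon^{1/L})$ from $Z(f)$. The word *fixed* means independent of $\varepsilon$. The norm of a polynomial is that of its coefficient vector.

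**DEFINITION 16.** A *presentation of size $K$* consists of

* a fixed space $W=\bigoplus_jW_j$ of polynomials with $\dim W\le K$, where $W_j$ consists of forms of degree $j$;
* fixed *nominal degrees* $d_1,\dots,d_m\in\{1,\dots,d\}$, where $m\le K$;
* *generators* $g_i\in W$ with $\deg g_i\le d_i$ and multipliers $b_i\in W$, which may depend on $\varepsilon$ but stay bounded;
* measurable sets $T\subset S$,

such that
$$\Big\|f-\sum b_ig_i\Big\|=O(\varepsilon^{1/K}),\qquad\sup_T|g_i|=O(\varepsilon^{1/K}),\qquad\operatorname{vol}T\ge c\varepsilon^K.$$

The size of a presentation may always be increased. A *unit combination of degree $j$* is a polynomial $\sum_{d_i=j}c_ig_i$ with $\max|c_i|=1$, where the $c_i$ may depend on $\varepsilon$.

**LEMMA 17.** *In a presentation of size $K$, let $h$ be a unit combination of degree $j\ge3$. Suppose that $h_{[j]}$ lies within $O(\varepsilon^{1/K})$ of the span of $N$ fixed products of degree $j$. Then there is a presentation of size $(K+3)(N+1)$ in which one generator of nominal degree $j$ is replaced by*

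* *one generator $g$ of nominal degree $j-1$, and*
* *$N$ generators of nominal degrees at most $j/2$.*

*On the new set $T'\subset T$ we have $\nabla g-\nabla h=O(\varepsilon^{1/K})$.*

*Proof.* Put $\eta=\varepsilon^{1/K}$. After passing to a subsequence, renumbering, and possibly changing the signs of $h$ and $g$, we may assume $c_1=1$. Write
$$h_{[j]}=\sum_{s\le N}a_su_sv_s+w,$$
with bounded numbers $a_s$, fixed forms $u_s,v_s$ with $\deg u_s\le j/2$, and $\|w\|=O(\eta)$.

By the pigeonhole principle, there are bounded numbers $\gamma_s,\gamma_s'$ and a set $T'\subset T$ with $\operatorname{vol}T'\ge c\eta^{2N}\operatorname{vol}T$ on which $|u_s-\gamma_s|\le\eta$ and $|v_s-\gamma_s'|\le\eta$ for all $s$. The polynomial
$$g=h-w-\sum a_s(u_s-\gamma_s)(v_s-\gamma'_s)$$
has degree at most $j-1$. Both $g-h$ and its gradient are $O(\eta)$ on $T'$.

Replace $g_1$ by $g$ and the $u_s-\gamma_s$. The new multipliers are obtained by substituting
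$$g_1=g-\sum_{i\ne1,\ d_i=j}c_ig_i+\sum a_s(v_s-\gamma_s')(u_s-\gamma_s)+w,$$
and $b_1w$ is absorbed in the error. All new generators and multipliers lie in the fixed graded space spanned by $W$, $1$, and all $u_s$, $v_s$, $u_sv_s$, $v_sW$. ∎

We call this operation a *reduction of degree $j$*. The factors $v_s$ of large degree do not become generators, which is why the degree will be halved. The following lemma is the central step.

**LEMMA 18.** *Given a presentation of size $K$, either $S$ is $\mathcal E(K)$-close, or a reduction of some degree $j\ge3$ yields a presentation of size $\mathcal E(K)$.*

*Proof.* For $r\ge0$, let $L(r)$ be the bound of Lemma 12 for $r+3K^2$ variables, $3K^2$ components, and $D=4$. Put
$$\nu(r)=3(d+1)KL(r),\qquad R(r)=K\nu(r)+(d+1)(r+2K)+2.$$
Then $R(r)\le(r+2)^{\mathcal E(K)}$.

*Step 1: quadratic forms.* We maintain orthonormal linear forms $\pi=(\pi_1,\dots,\pi_r)$ whose span contains $W_1$, together with a list $p=(p_i)$ in $W_2$. Every element of $W_2$ is to be a linear combination of the $p_i$ plus a quadratic form in $\pi$. Start with bases of $W_1$ and $W_2$.

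Suppose that a nontrivial combination of the $p_i$ has rank less than $R(r)$. Adjoin the fewer than $R(r)$ linear forms on which it depends, orthonormalize, and delete one $p_i$ that occurs in it. This happens at most $K$ times. At the end $r=\mathcal E(K)$, and every nontrivial combination of the $p_i$ has rank at least $R:=R(r)$. Set
$$\nu=\nu(r),\qquad\rho=\varepsilon^{1/\nu},\qquad\theta=\rho^{d+1},$$
so that $\theta^3=\varepsilon^{1/(KL(r))}$.

*Step 2: the alternative.* Apply Lemma 14 with this $R$ to each $W_j$, $3\le j\le d$. We obtain subspaces $W_j^0$ and a common exponent $L=\mathcal E(K)$.

Suppose that for infinitely many $\varepsilon$ some unit combination $h$ of a degree $j\ge3$ satisfies $\operatorname{dist}(h_{[j]},W_j^0)\le\rho^{1/L}$. After increasing the size to $\nu L$, Lemma 17 gives the required reduction. We may therefore assume that all these distances exceed $\rho^{1/L}$.

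*Step 3: a regular point.* List the $\pi_i$, the $p_i$, and the $g_i$ with $d_i\ge3$ as $\psi_1,\psi_2,\dots$, with degrees $1$, $2$, and $d_i$, respectively. There are at most $r+2K$ of them. Call $x\in\Lambda$ *bad* if $\|\sum c_i\nabla\psi_i(x)\|\le\theta$ for some vector $(c_i)$ of norm 1. At the price of replacing $\theta$ by $O(\theta)$, this vector can be taken from a net of $O(\theta^{-r-2K})$ vectors of norm 1.

Fix a vector of the net. Let $\tau_j$ be the largest $|c_i|$ belonging to degree $j$, and take the largest $j$ with $\tau_j\ge\rho^j$. Let $h$ be $1/\tau_j$ times the sum of the terms $c_i\psi_i$ of degrees at most $j$. At the bad points belonging to this vector,
$$\|\nabla h\|=O(\rho^{j+1}/\tau_j)=O(\rho).$$

* If $j=1$, this is impossible for small $\varepsilon$, by orthonormality.
* If $j=2$, the $R$th singular value of the Hessian of $h$ is bounded below, by compactness. So these points have volume $O(\rho^R)$.
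* If $j\ge3$, Lemma 14 and Step 2 bound their volume by $O(\rho^{R-1})$.

In total, the bad points have volume $O(\rho^{R-1-(d+1)(r+2K)})=O(\rho\,\varepsilon^K)$. Hence, for small $\varepsilon$, the set $T$ contains a point $x_0$ that is not bad.

*Step 4: an exact identity.* Each $g\in W$ of degree at most 2 can be written as $g(x)=\tilde g(\pi(x),p(x))$, where $\tilde g$ has degree at most 2 and depends linearly on $g$. Consider the fixed polynomial
$$F(b',g',y,s)=\Big|f-\sum b_i'g_i'\Big|_2^2+\sum_{d_i\le2}\tilde g_i'(y,s)^2.$$
Its unknowns are $b_i',g_i'\in W$ with $\deg g_i'\le d_i$, and vectors $y,s$ of the same lengths as $\pi,p$.

The function $F$ is a polynomial of degree at most 4 in at most $3K^2$ functions of degree at most 2. These are the coordinates of the $b_i'$ and $g_i'$, and the functions $\tilde w(y,s)$ for $w$ in a basis of $W_0\oplus W_1\oplus W_2$.

At the bounded points $(b,g,\pi(x_0),p(x_0))$ we have $F=O(\varepsilon^{2/K})$. In particular, $F$ has a zero. By Lemma 12, it has a zero $(b',g',y,s)$ at distance $O(\theta^3)$ from each of these points.

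*Step 5: an exact zero of $f$.* Put
$$\Psi(x)=\big(\pi(x)-y,\ p(x)-s,\ (g_i'(x))_{d_i\ge3}\big).$$
Then $\Psi(x_0)=O(\theta^3)$, and the second derivatives of $\Psi$ are bounded near $\Lambda$. Since $x_0$ is not bad, the Jacobian of $\Psi$ at $x_0$ has a right inverse $J$ of norm $O(1/\theta)$.

The map $v\mapsto v-J\Psi(x_0+v)$ is therefore a contraction of a ball of radius $O(\theta^2)$ in the range of $J$. Its fixed point gives a zero $x=x_0+O(\theta^2)$ of $\Psi$.

At this point all $g_i'$ vanish, because $g_i'(x)=\tilde g_i'(y,s)=0$ for $d_i\le2$. Since $f=\sum b_i'g_i'$, we obtain $f(x)=0$. Thus $S$ is $\nu$-close, and $\nu=\mathcal E(K)$. ∎

## 6. COMPLEXITY RESULTS

Counting the reductions gives a Łojasiewicz inequality whose exponent does not depend on the dimension.

**THEOREM 19.** *Let $k\ge0$ and $3\cdot2^k\le d<3\cdot2^{k+1}$. For each integer $\lambda\ge1$ there is a least positive integer $L=L_d(\lambda)$ with the following property. For every $n$, every polynomial $f$ of degree at most $d$ on $\mathbb R^n$, and every interval $\Lambda$,*
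$$\operatorname{vol}\{x\in\Lambda:|f(x)|\le\varepsilon,\ \operatorname{dist}(x,Z(f))>\varepsilon^{1/L}\}\le\varepsilon^\lambda$$
*for all $\varepsilon$ below a threshold depending on $f$, $\Lambda$, and $\lambda$. With constants depending only on $d$:*

1. *$L_d(\lambda)\le A_k(\mathcal E(\lambda))$.*
2. *If $k\ge1$ and $d=3\cdot2^k$, then $L_d(\lambda)\le A_k(C\lambda)$.*
3. *If $k\ge1$, then $L_d(\lambda)\ge A_k(\lfloor c\lambda\rfloor)$.*

*Proof.* For existence and the upper bounds, we show that every family (15) is $L$-close, with $L$ as in items 1 and 2. This suffices: if the inequality failed for the exponent $L+1$ along a sequence $\varepsilon\to0$, the sets on its left side would form a family (15) that is not $L$-close. Put $D=3\cdot2^k$.

*First phase.* Suppose that, for infinitely many $\varepsilon$, some point of $S$ has $\|\nabla f\|\ge\varepsilon^{1/3}$. Then $f$ changes sign within distance $2\varepsilon^{2/3}$ of that point, and we are done. So assume $\|\nabla f\|\le\varepsilon^{1/3}$ on $S$. Start from the presentation $f=1\cdot f$, of size $\lambda+d+3$, in which $W$ is spanned by $1$ and the homogeneous parts of $f$.

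Suppose that a presentation of size $K$ has a generator $g$ of nominal degree $j\ge D$ with $\nabla g=O(\varepsilon^{1/K})$ on $T$. Lemma 14 with $H=W_j$ and $R=K^2+1$ gives
$$\operatorname{dist}(g_{[j]},H^0)^{L'}=O(\varepsilon^{1/K}),\qquad L'=\mathcal E(K).$$
Hence Lemma 17 applies to $h=g$. It yields a presentation of size $\mathcal E(K)$ whose new generator of nominal degree $j-1$ satisfies the same gradient condition, for the new size. The other new generators have nominal degrees at most $d/2<D$.

After $d-D+1$ such reductions, we have a presentation of size $K_1=\mathcal E(\lambda)$ with $m\le K_1$ generators, all of nominal degree less than $D$.

If $d=D$, there is just one reduction. In it $\dim H\le1$, and we may use $\rho=\varepsilon^{1/3}$ and $R=3\lambda+1$ in Lemma 14. So in this case $m\le C\lambda$.

*Second phase.* Now apply Lemma 18 repeatedly until it yields closeness. If $k=0$, all nominal degrees are at most 2, so the first application does. Let $k\ge1$.

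Say that a degree $j$, and a reduction of degree $j$, has *class $i$* if $3\cdot2^i\le j<3\cdot2^{i+1}$. Let $w_i$ be the sum of the nominal degrees of class $i$. Since $j/2<3\cdot2^i$, a reduction of class $i$ decreases $w_i$ and leaves $w_{i+1},w_{i+2},\dots$ unchanged. In particular, the process terminates.

Let $\Phi_0=A_0^{(s)}$ bound both the new size and the closeness exponent in Lemma 18, and define
$$\Phi_{i+1}(K)=\Phi_i^{(dK+1)}(K).$$
Consider a run of applications that starts from size $K$ and in which every application, except possibly the last, is a reduction of class less than $i$. We claim that it ends with size or exponent at most $\Phi_i(K)$.

For $i=0$ the run has a single step. In a run for $i+1$, at most $w_i\le dK$ steps before the last have class $i$. Cutting after each of them gives at most $dK+1$ runs for $i$. This proves the claim.

By (5) and induction, $\Phi_i\le A_i^{(s_i)}$, where $s_i$ depends only on $d$ and $i$.

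In the second phase all reductions have class at most $k-1$, and at most $dm$ of them have class $k-1$. By (5), the final exponent is at most
$$\Phi_{k-1}^{(dm+1)}(K_1)\le A_{k-1}^{(Cm)}(\lambda)\le A_k(Cm+\lambda).$$
The two bounds on $m$ give items 1 and 2.

*Lower bound.* Let $t\ge1$ with $C_kt<\lambda$, and let $n=A_k(t)$. The polynomial of Theorem 11 has type $(C_kt,n)$, so it violates the asserted inequality for every $L<n$. This proves item 3. ∎

*Proof of Theorem 4.* Apply Lemma 7 to the polynomial of Theorem 11 in $n-1$ variables. This gives
$$\kappa_d(n)\le1+2C_k\alpha_k(n)\qquad\text{for all }d\ge3\cdot2^k.$$

For the lower bounds we also allow $k=0$. Let $f$ be as in Definition 3. The polynomial $f-f^*$ has finitely many zeros in $\Lambda$. It is positive on the boundary, so its other zeros have positive distance from $\Lambda$. By Theorem 19,
$$\operatorname{vol}\{x\in\Lambda:f(x)-f^*\le\varepsilon\}\le\varepsilon^\lambda+O(\varepsilon^{n/L_d(\lambda)}).$$
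By Lemma 6, $\kappa_d(n)\ge\lambda$ whenever $n\ge\lambda L_d(\lambda)$.

Since $\lambda A_k(t)\le A_k(t+\lambda)$, it suffices that $\alpha_k(n)$ exceed a bound $\mathcal E(\lambda)$. If $k\ge1$ and $d=3\cdot2^k$, it suffices that $\alpha_k(n)>C\lambda$. This proves both lower bounds.

Finally, let $k\ge1$ and $d<3\cdot2^k$. The lower bound for degree $3\cdot2^k-1$ gives $\kappa_d(n)\ge\log^{(s)}t$, where $t=\alpha_{k-1}(n)$. On the other hand, $\alpha_k(n)\le1+\log^*t$ by (5). Hence $\kappa_d(n)/\alpha_k(n)\to\infty$. ∎

**Remark 20.** The exponent of $\varepsilon$ in the volume of $\{f\le\varepsilon\}$ near a zero of $f\ge0$ is known as the real log canonical threshold. By Theorems 11 and 19, its infimum over nonnegative polynomials of degree at most $d$ in $n$ variables, at isolated zeros, satisfies the same bounds as $\kappa_d(n)$ in Theorem 4.

## 7. SUMMARY

For polynomials with finitely many minimal points, all interior, the results are as follows.

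1. Uniform order cannot be replaced by isolatedness in Theorem 2, whatever lower bounds are used. Already a sextic with a unique minimal point can force Algorithm 1 to keep $2^{(n-O(\log^*n))\ell}$ intervals on level $\ell$.

2. For first order lower bounds and any fixed degree, isolatedness still guarantees a saving that tends to infinity with $n$.

3. This saving moves down one level of the inverse Ackermann hierarchy exactly at the degrees $6,12,24,\dots$. At these degrees its order is determined up to a constant factor.

All estimates are asymptotic in $\ell$, with constants that depend on the polynomial. For degrees strictly between two thresholds, we have not decided whether the iterated logarithm in Theorem 4 can be removed.

## REFERENCES

1. E. Allgower, M. Erdmann, and K. Georg, On the complexity of exclusion algorithms for optimization, *J. Complexity* **18** (2002), 573–588.
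2. T. Ananyan and M. Hochster, Small subalgebras of polynomial rings and Stillman's conjecture, *J. Amer. Math. Soc.* **33** (2020), 291–309.
3. S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.
4. S. Basu, R. Pollack, and M.-F. Roy, "Algorithms in Real Algebraic Geometry," 2nd ed., Springer, Berlin, 2006.
5. B. J. Birch, Forms in many variables, *Proc. Roy. Soc. London Ser. A* **265** (1962), 245–263.
6. A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* **8** (2001), 233–248.
7. K. Du and R. B. Kearfott, The cluster problem in multivariate global optimization, *J. Global Optim.* **5** (1994), 253–265.
8. K. Georg, Improving the efficiency of exclusion algorithms, *Adv. Geom.* **1** (2001), 193–210.
9. D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets, *Comput. Complexity* **14** (2005), 20–52.
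10. D. M. Kane, A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions, *Ann. Probab.* **45** (2017), 1612–1679.
11. D. Kazhdan, A. Lampert, and A. Polishchuk, Schmidt rank and singularities, arXiv:2104.10198.
12. J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.* **38** (1999), 213–221.
13. A. Lampert and T. Ziegler, Relative rank and regularization, *Forum Math. Sigma* **12** (2024).
14. S. Łojasiewicz, "Ensembles semi-analytiques," IHES, Bures-sur-Yvette, 1965.
15. Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, 2003.
16. W. M. Schmidt, The density of integer points on homogeneous varieties, *Acta Math.* **154** (1985), 243–296.
17. A. Wechsung, S. D. Schaber, and P. I. Barton, The cluster problem revisited, *J. Global Optim.* **58** (2014), 429–438.
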